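# A Short Convergence Proof for Factorized Gradient Descent in Low-Tubal-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Han, Tang, Zhao and Wang analyzed factorized gradient descent (FGD) for recovering a positive semi-definite tensor of low tubal-rank from linear measurements. Their main theorem gives linear convergence when the rank is known and sub-linear convergence when it is overestimated, in both cases down to the noise level. We give a short, self-contained proof of all four of its claims, for the same step sizes and with smaller constants. The proof bounds two projections of one identity for the error and needs no separate population analysis. The hypotheses must be corrected, because the theorem is false as printed. The main correction is a factor $\sqrt{n_3}$ in the restricted isometry condition, where $n_3$ is the tube length, and we show that this factor is sharp.

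**Index Terms:** low-tubal-rank tensor recovery, t-SVD, factorized gradient descent, over-parameterization.

## I. Introduction

Videos, hyperspectral images and other multiway data are often close to tensors of low rank, which makes it possible to reconstruct them from few measurements. In the standard model one observes
$$\langle \mathcal A_i,\mathcal X_\star\rangle+\text{noise},\qquad i=1,\dots,m,$$
and seeks the unknown $\mathcal X_\star\in\mathbb R^{n\times n\times n_3}$. We take $\mathcal X_\star$ to be positive semi-definite with tubal-rank $r_\star$, in the sense of the t-SVD [2].

Convex methods for this problem compute a t-SVD in every iteration. Liu et al. [1] avoid this cost with a Burer–Monteiro factorization [3]. They write the unknown as $\mathcal F*\mathcal F^*$, where $\mathcal F$ has width $r\ge r_\star$, and run gradient descent on $\mathcal F$. Their Theorem 3 bounds the error in four situations: exact rank or over rank, with or without noise.

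Their proof splits the factor into two parts and follows three blocks of the error. It first derives eight inequalities for the population iteration, that is, the iteration with infinitely many measurements. It then expands the actual iteration around the population one, block by block, and treats the four situations separately. We show that most of this work can be omitted. Table I compares the proofs.

**Table I.** Proofs of local convergence that cover noise and over rank. Here $\sigma_1=\|\mathcal X_\star\|$.

| Proof | Target | Blocks followed | Separate population analysis | Step size |
|---|---|---|---|---|
| Zhuo et al. [4] | PSD matrix | 3 | yes | $1/(100\sigma_1)$ |
| Liu et al. [1] | T-PSD tensor | 3 | yes | $\le 1/(10\sigma_1)$ |
| Chen et al. [5], [6] | asymmetric matrix or tensor | 6 | yes | $\le c/\sigma_1$ |
| This paper | T-PSD tensor | 2 (1 for exact rank) | no | $\le 1/(10\sigma_1)$ |

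### A. Main contributions

- We reduce the convergence analysis to one short matrix lemma and one induction. The key is identity (8), which contracts the signal block and the cross block together. The sampling error enters as a single additive term, and the factor is never decomposed.
- We obtain the four conclusions of [1, Theorem 3], including the initialization and the probability estimates. We use only textbook facts: Weyl's and Bernstein's inequalities, Gaussian tails and the size of nets.
- We correct the hypotheses of that theorem and give a counterexample to each printed condition that we change.

### B. Related work

*1) Convergence of FGD.* The closest work is [1], together with its matrix predecessor by Zhuo et al. [4]. From them we take the idea of controlling a maximum of block norms, in which the null-space block decays quadratically. Chen, Zhang and Zhang [5] and Chen and Zhang [6] extend that scheme to asymmetric matrices and tensors, which accounts for their three additional blocks. They also state the error as the maximum of a decaying term and a noise level. In its population analysis, [5] uses the recursion for the Gram matrix, the splitting of a Lyapunov map into two halves, and a semi-definite bound on the null-space block. Versions of all three appear below.

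Following the error on the column space of the target, and bounding the remaining block by it, is an idea from Stöger and Soltanolkotabi [7] and Stöger and Zhu [8]. Their step sizes shrink with the condition number.

*2) Measurements and ranks in the t-SVD framework.* The restricted isometry property of sub-Gaussian measurements is due to Zhang et al. [9], and its conversion to the spectral norm appears in Karnik et al. [10]. A noise bound like ours is in [6]. We include short proofs of these facts. That the rate depends on the ranks of all Fourier slices is noted in [6], [11], [12].

## II. Notations and preliminaries

Tensors are real and are written in calligraphic letters. The frontal slices of $\mathcal Z$ are $Z^{(j)}$, $j=0,\dots,n_3-1$. Its Fourier slices are $\overline Z^{(k)}=\sum_j\omega^{jk}Z^{(j)}$, where $\omega=e^{-2\pi \mathrm i/n_3}$. The inner product and the Frobenius norm are entrywise.

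**Definition 2.1 (t-product [2]).** Let $\mathtt{bcirc}(\mathcal Z)$ be the block circulant matrix with blocks $Z^{(j-l \bmod n_3)}$. The product $\mathcal Y*\mathcal Z$, the transpose $\mathcal Z^*$ and the spectral norm $\|\mathcal Z\|$ are those of the block circulant matrices. A tensor is symmetric, or T-PSD, if its block circulant matrix is symmetric, or positive semi-definite.

**Definition 2.2 (Tubal-rank).** $\operatorname{rank}_t\mathcal Z=\max_k\operatorname{rank}\overline Z^{(k)}$.

The matrix $\mathtt{bcirc}(\mathcal Z)$ is unitarily equivalent to the direct sum of the Fourier slices. Hence
$$\|\mathcal Z\|=\max_k\|\overline Z^{(k)}\|,\qquad \|\mathcal Z\|_F^2=\frac1{n_3}\sum_k\|\overline Z^{(k)}\|_F^2\le \operatorname{rank}_t(\mathcal Z)\,\|\mathcal Z\|^2. \tag{1}$$

**Definition 2.3 (T-RIP).** A linear map $\mathfrak M$ has the $(\ell,\delta)$-T-RIP if $\big|\|\mathfrak M(\mathcal Z)\|_2^2-\|\mathcal Z\|_F^2\big|\le\delta\|\mathcal Z\|_F^2$ for all symmetric $\mathcal Z$ of tubal-rank at most $\ell$.

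**Definition 2.4 (Condition number, exact rank).** Let $X=\mathtt{bcirc}(\mathcal X_\star)$. Its largest and smallest nonzero eigenvalues are $\sigma_1$ and $\sigma_{\min}$, and $\kappa=\sigma_1/\sigma_{\min}$. In the *exact rank* case every Fourier slice of $\mathcal X_\star$ has rank $r$, that is, $\operatorname{rank}X=rn_3$. All other cases with $r\ge r_\star$ are *over rank*.

## III. Main results

We describe the algorithm, state the theorem and the one-step lemma behind it, and then give the proofs.

### A. Formulation of the problem

Let $\mathcal X_\star$ be T-PSD with tubal-rank $r_\star$, where $1\le r_\star\le r\le n$. Let $\mathcal A_i=(\mathcal B_i+\mathcal B_i^*)/2$, where the entries of the $\mathcal B_i$ are independent and sub-Gaussian with mean 0 and variance 1. Each observation carries independent $\mathcal N(0,v^2)$ noise. After division by $\sqrt m$ the data are
$$\mathbf y=\mathfrak M(\mathcal X_\star)+\mathbf s,\qquad \mathfrak M(\mathcal Z)=m^{-1/2}\big(\langle\mathcal A_i,\mathcal Z\rangle\big)_{i=1}^m,\qquad \mathbf s\sim\mathcal N(0,\tfrac{v^2}{m}I).$$

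**Algorithm 1 (FGD [1]).**

1. Choose $\mathcal F_0\in\mathbb R^{n\times r\times n_3}$ to minimize $\|\mathcal F_0*\mathcal F_0^*-\mathfrak M^*(\mathbf y)\|_F$. Thus, in each Fourier slice of $\mathfrak M^*(\mathbf y)$, the positive eigenvalues among the $r$ largest are kept and the rest are set to zero.
2. For $t\ge0$, set $\mathcal F_{t+1}=\mathcal F_t-\eta\,\mathfrak M^*\big(\mathfrak M(\mathcal F_t*\mathcal F_t^*)-\mathbf y\big)*\mathcal F_t$.

Let $C_0$ be a large constant depending only on the sub-Gaussian norm of the entries. Fix $\epsilon\in(0,1)$ and $C\ge C_0(1+n^{-1}\log n_3)$. We assume
$$m\ge \frac{C}{\delta^2}\max\Big\{4(2n+1)n_3r\max\Big(\frac{v^2}{\sigma_{\min}^2},1\Big),\ \log\frac1\epsilon\Big\},\qquad 0<\delta\le\frac1{40\kappa\sqrt{n_3(r+r_\star)}}. \tag{2}$$
The noise level is $\tau=\kappa\sqrt{Cnn_3v^2/m}$. By (2), $\tau\le\kappa\delta\sigma_{\min}\le\sigma_{\min}/40$.

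**Lemma 1.** *Under (2), the following hold with probability at least $1-\epsilon-e^{-\sqrt C}$.*

*(a) For every $\mathcal F\in\mathbb R^{n\times r\times n_3}$, with $\mathcal E=\mathcal F*\mathcal F^*-\mathcal X_\star$,*
$$\big\|\mathfrak M^*(\mathfrak M(\mathcal F*\mathcal F^*)-\mathbf y)-\mathcal E\big\|\le\frac{\|\mathcal E\|}{40\kappa}+\frac{\tau}{200\kappa}.$$

*(b) $\|\mathcal F_0*\mathcal F_0^*-\mathcal X_\star\|\le\sigma_{\min}/25$.*

### B. Main theorem

**Theorem 1.** *Assume (2), and let $\eta=1/(\rho\sigma_1)$ with $\rho\ge10$. With probability at least $1-\epsilon-e^{-\sqrt C}$, the errors $e_t=\|\mathcal F_t*\mathcal F_t^*-\mathcal X_\star\|$ satisfy the following.*

**(a)** *Exact rank, $v=0$:* $\ e_t\le0.07\,(1-0.8\eta\sigma_{\min})^t\,\sigma_{\min}$.

**(b)** *Exact rank, $v>0$:* $\ e_t\le\sqrt3\,\tau$ *for all* $t\ge\dfrac{\log(25\tau/\sigma_{\min})}{\log(1-0.8\eta\sigma_{\min})}$.

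**(c)** *Over rank, $v=0$:* $\ e_t\le\dfrac{\sqrt3\,\sigma_{\min}}{25+1.4\eta\sigma_{\min}t}$.

**(d)** *Over rank, $v>0$:* $\ e_t\le\sqrt3\,\tau$ *for all* $t\ge 1/(\eta\tau)$.

*The same holds for any fixed symmetric $\mathcal A_i$ for which $\mathfrak M$ has the $(4r,\delta)$-T-RIP.*

**Remark 3.1.** These bounds imply the four conclusions of [1, Theorem 3]. There the prefactor in (a) is $0.4$, and the bound in (c) equals $4\sigma_{\min}/(10+\eta\sigma_{\min}t/c)$ with $c\ge1/1.2$. The $\mathcal O(\cdot)$ bounds of [1] absorb $\sqrt C$, and in (b) also $\rho$; see [1, Lemma 6].

**Remark 3.2.** Our hypotheses differ from the printed ones in four places. Section IV shows that each printed version fails.

1. The printed isometry condition is $\delta\le1/(4\rho\kappa\sqrt{r+r_\star})$. It is used through the inequality $\|\mathcal G\|\le\|\mathcal G\|_F$ in [1, Lemma 5], which by (1) can fail by a factor $\sqrt{n_3}$. For $\rho\ge10\sqrt{n_3}$ the printed condition implies ours.
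2. Our $C$ depends on $n_3$. It can be taken to be $2C_0$ whenever $n_3\le e^n$.
3. The printed sample size has $v^2$ in place of $v^2/\sigma_{\min}^2$. This suffices when $\sigma_{\min}\ge1$.
4. The condition "$r=r_\star$" in (a) and (b) must be read slice by slice, as in Definition 2.4. The proof in [1] assumes this implicitly. Claims (c) and (d) cover the remaining targets.

### C. One-step analysis

Let $P$ be the orthogonal projection onto the range of $X$, and let $Q=I-P$. For a symmetric matrix $E$ put
$$d(E)=\max\{\|EP\|,\ \|QEQ\|\}.$$
We have $\|E\|^2\le\|EP\|^2+\|PEQ\|^2+\|QEQ\|^2$ and $\|PEQ\|\le\|EP\|$, so
$$d(E)\le\|E\|\le\sqrt3\,d(E). \tag{3}$$
Define
$$\varphi(\theta)=\begin{cases}(1-0.8\eta\sigma_{\min})\,\theta&\text{in the exact rank case,}\\ \theta/(1+1.4\eta\theta)&\text{in the over rank case.}\end{cases}$$

**Lemma 2.** *Let $0<\eta\le1/(10\sigma_1)$, let $F\in\mathbb R^{nn_3\times rn_3}$, and let $G$ be symmetric. Put*
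$$E=FF^\top-X,\qquad F_+=F-\eta(E+G)F,\qquad E_+=F_+F_+^\top-X.$$
*If $d(E)\le\theta\le\sigma_{\min}/25$ and $\|G\|\le\theta/(20\kappa)$, then $d(E_+)\le\varphi(\theta)$.*

### D. Main proofs

#### 1) Proof of Lemma 2

Put $Y=FF^\top$ and $H=E+G$. By (3),
$$\|E\|\le\sqrt3\,\theta\le0.07\sigma_{\min},\qquad \|Y\|\le1.07\sigma_1,\qquad \|H\|\le1.8\theta. \tag{4}$$
Expanding $F_+F_+^\top=(I-\eta H)Y(I-\eta H)$ gives
$$E_+=E-\eta(EY+YE)-\eta(GY+YG)+\eta^2HYH. \tag{5}$$
The last two terms are small:
$$\|GY+YG\|\le0.107\sigma_{\min}\theta, \tag{6}$$
$$\eta\|HYH\|\le0.35\,\theta^2\le0.014\sigma_{\min}\theta. \tag{7}$$

**Upper bound for $\|E_+P\|$.** Since $Y=X+E$ and $XP=PX$,
$$\big[E-\eta(EY+YE)\big]P=\big(\tfrac12I-\eta Y-\eta E\big)\,EP+EP\,\big(\tfrac12P-\eta X\big). \tag{8}$$
The first bracket on the right has norm at most $\frac12+0.07\eta\sigma_{\min}$, because $0\preceq\eta Y\preceq I$. The second has norm $\frac12-\eta\sigma_{\min}$. With (5)–(7) this gives
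$$\|E_+P\|\le\big[1-(1-0.07-0.107-0.014)\eta\sigma_{\min}\big]\theta\le(1-0.8\eta\sigma_{\min})\theta. \tag{9}$$

**Exact rank.** Let $a=\|E_+P\|\le\sigma_{\min}/25$. Write $F_+F_+^\top$ in blocks $Y_{ij}$ with respect to the ranges of $P$ and $Q$. Then $\|Y_{21}\|\le a$ and $Y_{11}\succeq(\sigma_{\min}-a)I$. So $Y_{11}$ already has rank $rn_3\ge\operatorname{rank}F_+$, and its Schur complement vanishes. Therefore
$$\|QE_+Q\|=\|Y_{22}\|=\|Y_{21}Y_{11}^{-1}Y_{12}\|\le\frac{a^2}{\sigma_{\min}-a}\le a,$$
and (9) proves the claim.

**Over rank.** Put $B=QEQ=QYQ$. Then $0\preceq B\preceq\theta I$ and $QE^2Q\succeq QEQEQ=B^2$. Multiply (5) by $Q$ on both sides and use $YQ=EQ$ and (7):
$$0\preceq QF_+F_+^\top Q=QE_+Q\preceq B-2\eta B^2+\eta\big(2\|G\|\|E\|+0.35\theta^2\big)I.$$
The function $x-2\eta x^2$ increases on $[0,\theta]$, and $2\|G\|\|E\|\le0.18\theta^2$. Hence $\|QE_+Q\|\le\theta-1.4\eta\theta^2$. The bound in (9) is smaller still, so $d(E_+)\le\theta-1.4\eta\theta^2\le\varphi(\theta)$. ∎

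#### 2) Proof of Theorem 1

Work on the event of Lemma 1. Put $F_t=\mathtt{bcirc}(\mathcal F_t)$ and $E_t=F_tF_t^\top-X$. Let $\theta_0=\sigma_{\min}/25$ and $\theta_{t+1}=\varphi(\theta_t)$. We claim that
$$d(E_t)\le\max\{\theta_t,\tau\}\qquad\text{for all }t\ge0.$$
For $t=0$ this follows from Lemma 1(b). Assume it for $t$, and put $\theta=\max\{\theta_t,\tau\}\le\sigma_{\min}/25$. By Lemma 1(a) and (3), $F_{t+1}=F_t-\eta(E_t+G)F_t$ for a symmetric $G$ with
$$\|G\|\le\Big(\frac{\sqrt3}{40}+\frac1{200}\Big)\frac\theta\kappa\le\frac{\theta}{20\kappa}.$$
Lemma 2 gives $d(E_{t+1})\le\varphi(\theta)\le\max\{\theta_{t+1},\tau\}$, which proves the claim.

Thus $e_t\le\sqrt3\max\{\theta_t,\tau\}$, where
$$\theta_t=\frac{\sigma_{\min}}{25}(1-0.8\eta\sigma_{\min})^t\quad\text{(exact rank)},\qquad \theta_t=\frac{\sigma_{\min}}{25+1.4\eta\sigma_{\min}t}\quad\text{(over rank)}.$$
Setting $\tau=0$ gives (a) and (c). In (b) and (d), the lower bound on $t$ ensures $\theta_t\le\tau$. The last sentence of the theorem holds because the proof of Lemma 1 uses the law of the $\mathcal A_i$ only to obtain the T-RIP. ∎

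#### 3) Proof of Lemma 1

We use two standard facts [13, Chapters 2 and 4]. First, the unit ball and the unit sphere of a $D$-dimensional real normed space have $\alpha$-nets of size at most $(1+2/\alpha)^D$. Second, by Bernstein's inequality, the bilinear form
$$\Phi(\mathcal Z,\mathcal Z')=\frac1m\sum_i\langle\mathcal B_i,\mathcal Z\rangle\langle\mathcal B_i,\mathcal Z'\rangle-\langle\mathcal Z,\mathcal Z'\rangle$$
satisfies $\mathbb P(|\Phi(\mathcal Z,\mathcal Z')|>\delta/2)\le2e^{-cm\delta^2}$ for fixed arguments of Frobenius norm at most 1. Here $c>0$ depends only on the sub-Gaussian norm.

**The T-RIP.** By the t-SVD, every $\mathcal Z$ with $\operatorname{rank}_t\mathcal Z\le4r$ and $\|\mathcal Z\|_F\le1$ is a product $\mathcal L*\mathcal R$ of inner dimension $4r$, with $\|\mathcal L\|\le1$ and $\|\mathcal R\|_F\le1$. Conversely, all such products have Frobenius norm at most 1.

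The expression $\Phi(\mathcal L*\mathcal R,\mathcal L'*\mathcal R')$ is linear in each of its four factors. Its largest modulus on the four unit balls is therefore at most twice its largest modulus on $\frac18$-nets. So it exceeds $\delta$ with probability at most $2\cdot17^{16nrn_3}e^{-cm\delta^2}\le\epsilon$. For symmetric $\mathcal Z$ we have $\langle\mathcal A_i,\mathcal Z\rangle=\langle\mathcal B_i,\mathcal Z\rangle$, and the $(4r,\delta)$-T-RIP follows. Fix $\mathfrak M$ with this property.

**Test tensors.** For a frequency $k$ and a unit vector $w\in\mathbb C^n$, let $\mathcal W$ have frontal slices $W^{(j)}=\operatorname{Re}(\omega^{-jk}ww^*)$. Then $\|\mathcal W\|_F^2\le n_3$. Each Fourier slice of $\mathcal W$ is a real combination of $ww^*$ and its complex conjugate, so $\mathcal W$ is symmetric with tubal-rank at most 2. For every symmetric $\mathcal G$,
$$\langle\mathcal G,\mathcal W\rangle=w^*\overline G^{(k)}w,\qquad\text{so}\qquad\|\mathcal G\|=\max_{k,w}|\langle\mathcal G,\mathcal W\rangle|. \tag{10}$$
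Let $\mathcal Z\ne0$ be symmetric with tubal-rank at most $\ell\le2r$. Apply the T-RIP to $\mathcal Z/\|\mathcal Z\|_F\pm\mathcal W/\|\mathcal W\|_F$ and subtract. This gives $|\langle\mathfrak M^*\mathfrak M(\mathcal Z)-\mathcal Z,\mathcal W\rangle|\le\delta\|\mathcal Z\|_F\|\mathcal W\|_F$. By (1) and (10),
$$\|\mathfrak M^*\mathfrak M(\mathcal Z)-\mathcal Z\|\le\delta\sqrt{n_3\ell}\,\|\mathcal Z\|. \tag{11}$$

**Claim (a).** The variable $\langle\mathfrak M^*(\mathbf s),\mathcal W\rangle=\langle\mathbf s,\mathfrak M(\mathcal W)\rangle$ is a centered Gaussian with variance at most $2n_3v^2/m$. Restricting $w$ in (10) to a $\frac14$-net, of size at most $9^{2n}$, loses at most a factor 2. Hence
$$\mathbb P\Big(\|\mathfrak M^*(\mathbf s)\|>\frac{\tau}{200\kappa}\Big)\le2n_3\,9^{2n}e^{-Cn/800^2}\le e^{-\sqrt C}.$$
Outside this event, (a) follows from (11) with $\ell=r+r_\star$, since the tensor in (a) equals $\mathfrak M^*\mathfrak M(\mathcal E)-\mathcal E-\mathfrak M^*(\mathbf s)$.

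**Claim (b).** By (11) with $\ell=r_\star\le(r+r_\star)/2$,
$$\|\mathfrak M^*(\mathbf y)-\mathcal X_\star\|\le\frac{\sigma_{\min}}{40\sqrt2}+\frac{\tau}{200\kappa}\le\frac{\sigma_{\min}}{50}.$$
Each Fourier slice of $\mathcal X_\star$ is positive semi-definite with rank at most $r$. By Weyl's inequality, every eigenvalue that Algorithm 1 sets to zero therefore has modulus at most $\sigma_{\min}/50$. So $\|\mathcal F_0*\mathcal F_0^*-\mathfrak M^*(\mathbf y)\|\le\sigma_{\min}/50$, and (b) follows from the triangle inequality. ∎

## IV. Examples

This section justifies the four items of Remark 3.2 and is not used in the proof. Throughout, $n=r=r_\star=1$. Tensors are then functions on $\mathbb Z/n_3\mathbb Z$, and symmetric means even. Each step multiplies the $k$-th Fourier coefficient of $\mathcal F_t$ by $1-\eta h_t(k)$, where $h_t$ is the Fourier transform of $\mathfrak M^*(\mathfrak M(\mathcal F_t*\mathcal F_t^*)-\mathbf y)$. If a Fourier coefficient of $\mathfrak M^*(\mathbf y)$ is negative, the corresponding coefficient of $\mathcal F_t$ is zero for all $t$.

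### A. The factor $\sqrt{n_3}$ is sharp

Let $n_3=p\ge13$ be a prime with $p\equiv1\pmod 4$, and let $\chi$ be the Legendre symbol. Put $\mathcal X_\star(0)=2$ and $\mathcal X_\star(j)=\chi(j)/\sqrt p$ for $j\ne0$. By the quadratic Gauss sum, the Fourier coefficients are $2+\chi(k)$, so $\kappa=3$. Let $v=0$, and let the $\mathcal B_i(j)$ be independent centered Gaussians of variance $1-3\chi(j)/\sqrt p$.

As $m\to\infty$, the map $\mathfrak M^*\mathfrak M$ on even functions converges almost surely to multiplication by $1-3\chi/\sqrt p$. So the T-RIP eventually holds with $\delta=4/\sqrt{n_3}$. The zeroth Fourier coefficient of $\mathfrak M^*(\mathbf y)$ tends to
$$\sum_j\Big(1-\frac{3\chi(j)}{\sqrt p}\Big)\mathcal X_\star(j)=2-\frac{3(p-1)}p<0.$$
For large $m$ we therefore have $e_t\ge2$ for all $t$, whatever the step size.

For fixed $\rho$ and large $p$, these symmetric sub-Gaussian measurements meet the printed hypotheses of [1]. Thus the printed theorem fails, and a T-RIP condition must require $\delta=\mathcal O(n_3^{-1/2})$.

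### B. The constant $C$ must depend on $n_3$

From now on the entries of the $\mathcal B_i$ are standard Gaussian. Let $\mathcal X_\star$ be the identity tensor and let $v=0$. If $C$ were absolute, the printed hypotheses would allow $m=Kn_3$ with $K$ fixed.

Put $q=m^{-1}\sum_i\mathcal B_i(0)^2$. Given the $\mathcal B_i(0)$, the Fourier coefficients of $\mathfrak M^*(\mathbf y)$ are distributed as
$$q+\sqrt{q/m}\,(\xi_k-g_0),\qquad \xi_k=\sum_jg_j\cos(2\pi jk/n_3),$$
with independent standard Gaussians $g_j$. For $0<k<n_3/2$, the $\xi_k$ are independent $\mathcal N(0,n_3/2)$ variables, and their minimum is asymptotic to $-\sqrt{n_3\log n_3}$. Since $q\to1$, some coefficient is negative with probability tending to 1 as $n_3\to\infty$, and FGD fails.

The logarithm is also present in the error. Let $v>0$ and assume (2). The same computation, conditioned on $\mathbf s$, shows that $N=\|\mathfrak M^*(\mathbf s)\|$ is of order $v\sqrt{n_3\log n_3/m}$. Suppose that $e_t\le N/4$ for all large $t$. By (11), at the frequency attaining $N$, the number $h_t(k)$ then has constant sign and modulus between $N/2$ and $1/\eta$. That coefficient of $\mathcal F_t$ tends to $0$ or $\infty$, which contradicts $e_t\le0.07$.

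### C. The noise must be compared with $\sigma_{\min}$

Let $n_3=1$, $v=1$ and $\mathcal X_\star=x>0$. The printed hypotheses do not involve $x$. Write $q=\mathfrak M^*\mathfrak M$ and $\zeta=\mathfrak M^*(\mathbf s)$, both scalars. With probability $\frac12$ we have $\zeta>0$ and $q\ne1$. Then $\mathcal F_0^2=qx+\zeta$ and $h_0=(q-1)(qx+\zeta)$. As $x\to0$, the step size $1/(\rho x)$ tends to infinity, and so does $|\mathcal F_1|$. For small $x$, every later step at least doubles $|\mathcal F_t|$.

### D. Linear convergence needs full rank in every slice

Let $n_3=2$ and $v=0$, and let $\mathcal X_\star$ have Fourier coefficients $(1,0)$. By symmetry, the second coefficient of $\mathcal F_0$ is nonzero with probability $\frac12$. On the event of Lemma 1 we have $\eta|h_t(1)|\le2\eta e_t<1$. If $e_t$ were summable, the product $\prod_t(1-\eta h_t(1))$ would have a nonzero limit. A nonzero second coefficient could then not tend to zero, contradicting $e_t\to0$. So convergence is not linear, although $r=r_\star$.

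## V. Conclusion

The four convergence claims for FGD follow from the error identity (5), multiplied once by $P$ and once by $Q$ on both sides. The tensor structure is needed only to bound the measurement error and the initial point.

The corrected T-RIP condition has the optimal dependence on $n_3$. It leads to a sample size of order $C\kappa^2r^2nn_3^2$ when $v\le\sigma_{\min}$. For entries of equal variance, Section IV-B rules out a bound that is linear in $n_3$ for all $n$. We do not know whether $n_3\log n_3$ suffices for such entries. By Section IV-A, a proof of that would need more than the T-RIP, perhaps a decoupling argument as in [8].
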